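# Reduction Theorem for Active Attacks on Non-Linear Network Codes with Feedback, and Polynomial Loss without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear network code, an eavesdropper gains no information by altering the packets she reads. This fails for individual non-linear codes, and linear codes are not always optimal. We ask whether it remains true for the secrecy capacity. We consider noiseless networks with one message, a fixed order of transmissions, and an arbitrary family of wiretap sets, one of which is attacked throughout. The leakage must vanish under attack, and the decoding error must vanish when nothing is altered.

We prove that the active and passive secrecy capacities are equal whenever every receiver has a directed path to the sender. This path may have arbitrarily small capacity and may be controlled by the eavesdropper. The result covers quantum key distribution networks with ideal link keys and occupied relays. Equality also holds without feedback when only the sender has private randomness.

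In contrast, we construct acyclic unicast networks, with several key sources and deterministic relays, in which active attacks reduce the capacity by a factor polynomial in the number of edges. For multicast, the loss is unbounded even when every node has private randomness.

## I. Introduction

Secure network coding protects a message from an adversary, Eve, who has access to an unknown set of channels. Cai and Yeung [2] formulated the problem for a passive Eve, who only listens. Hayashi, Owari, Kato, and Cai [1] asked whether she learns more by modifying the information on those channels. Their reduction theorem says that she does not when the code is linear. They also gave a single-shot non-linear code for which she does; see also [4].

The asymptotic version of this question compares two capacities. Cai and Hayashi [3] defined capacities for passive and active attacks, with zero error and perfect secrecy, and showed that they coincide in several classes of networks because a linear code is optimal there; see the review [5]. This method cannot cover all networks, since Chan and Grant [6] showed that linear codes are insufficient for general wiretap sets.

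Other results concern particular settings. Maurer and Wolf [7] showed that, for two parties observing a memoryless source, tampering with the public channel either prevents key agreement or leaves the key rate unchanged. The paper [8] detects tampering in linear secret sharing over disjoint paths. The paper [9] treats bounded numbers of corrupted nodes under connectivity assumptions.

This paper addresses arbitrary topologies, wiretap sets, and codes, with vanishing error and leakage. As in [1, Section IV], secrecy is required under attack, while correct decoding is required only when nothing is altered. The order of transmissions is fixed, and Eve attacks one wiretap set throughout.

Our first aim is a reduction theorem that needs no linearity. If every receiver can reach the sender, we convert any code that is secure against passive attacks into a code that is secure against active attacks, with an arbitrarily small loss of rate. We do the same when the sender is the only node with private randomness. Neither conversion requires knowledge of the capacity.

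Our second aim is to show what can happen without these hypotheses. We construct acyclic unicast networks with several key sources and deterministic relays whose passive capacity is at least $1$ and whose active capacity is at most $|\mathcal E|^{-c}$. Here $\mathcal E$ is the edge set and $c>0$ is a small absolute constant. In the multicast case, we obtain an unbounded ratio even when all nodes have private randomness.

Several ingredients are known.

- The reduction theorem uses random sampling as in [10], tests of empirical distributions as in [11], and random binning as in [15].
- Its authentication steps use the random flows of [12], [13], the manipulation detection code of [14], and polynomial hashes as in [16].
- The counterexample starts from the four-atom violation of the Ingleton inequality [18], put in a functional form in the spirit of [19].
- Its converse follows the proof of the Ingleton inequality by common information [17]. The new point is that Eve's tampering produces a variable that serves as the common information.
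- Amplifying a constant gap by a product construction was done for linear versus non-linear codes in [20].

Section II gives the model and states the reduction theorem. Sections III and IV prove its two cases. Section V applies it to network quantum key distribution. Section VI constructs the counterexamples, and Section VII concludes.

## II. Formulation of general network and reduction theorem

### A. Model

A *wiretap network* consists of the following data:

- a finite loopless directed multigraph $(\mathcal V,\mathcal E)$, possibly with cycles, with capacities $c_e\in(0,\infty]$;
- a sender, Alice, and one or more receivers;
- a set of *randomized nodes*, which contains Alice;
- a nonempty family $\mathcal W$ of subsets of $\mathcal E$.

The message $M$ is uniform on $\{0,1\}^r$. Randomized nodes have independent private coins. A *code of block length $n$* is a fixed finite sequence of transmissions, together with a decoder at each receiver. Each transmission is a bit string of fixed length on one edge, and the edge $e$ carries at most $nc_e$ bits in total. The tail of the edge computes the string from what it has received, from its coins if it has any, and from $M$ if it is Alice.

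Eve chooses $W\in\mathcal W$. In the *passive attack*, she reads all transmissions on $W$. In an *active attack*, she also replaces each of them, before the next transmission, by a function of her coins and her observations so far. Her view $V$ consists of her coins and observations. The *leakage* is the variational distance $\|P_{MV}-P_M\times P_V\|$.

A rate $R$ is achievable if there are codes with $n\to\infty$ and $\liminf r/n\ge R$ for which two quantities tend to zero: the error probability when nothing is altered, and the supremum of the leakage over the permitted attacks. The suprema of the achievable rates for passive and active attacks are $C_{\rm pas}$ and $C_{\rm act}$. Clearly $C_{\rm act}\le C_{\rm pas}$.

Logarithms have base 2. By continuity of conditional entropy, vanishing leakage implies $I(M;V)=o(r)$ as $r\to\infty$.

**Theorem 1 (Reduction theorem).** *The equality $C_{\rm act}=C_{\rm pas}$ holds under either of the following conditions.*

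**(A1)** *Every receiver has a directed path to Alice.*

**(A2)** *Alice is the only randomized node.*

The paths in (A1) may belong to every wiretap set.

### B. Privacy amplification for all strategies at once

We may assume $C_{\rm pas}>0$, so that Alice has a path to every receiver. Fix $0<R<C_{\rm pas}$ and $0<\epsilon<1/8$. There is a code $\Phi$ of block length $n_0$, with a message $S$ of $r\ge n_0R$ bits, such that

$$H(S|\hat S)<\epsilon r,\qquad H(S|Y_W)\ge(1-\epsilon)r. \tag{1}$$

Here $\hat S$ is the output of any receiver, and $Y_W$ is the unaltered content of any $W\in\mathcal W$. We keep $\Phi$ fixed through Section IV.

The number of Eve's strategies grows doubly exponentially, as observed in [1]. We will instead take a union bound over her posterior distributions. Put $c_*=\min(1,\min_e c_e)$.

**Lemma 1.** *Suppose that, for infinitely many $N$, there is a protocol with a uniform input $\mathbf S=(S_1,\dots,S_N)\in\{0,1\}^{rN}$ at Alice that has the following properties.*

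**(B1)** *When nothing is altered, except with probability $o(1)$, the receivers obtain the outputs of $N$ independent runs of $\Phi$ on $S_1,\dots,S_N$.*

**(B2)** *Each edge carries at most $\epsilon rN$ bits more than in $N$ runs of $\Phi$.*

**(B3)** *For each $W$ there is a family of $2^{O(N)}$ distributions $\mu_z$, independent of Eve's strategy, with the following property. For every strategy there are variables $Z,Q$ such that Eve's view equals a function of $(Z,Q)$ except with probability $o(1)$, the law of $\mathbf S$ given $(Z,Q)$ is $\mu_Z$, and*

$$\Pr\{\mu_Z(\mathbf S)>2^{-(1-6\epsilon)rN}\}=o(1). \tag{2}$$

*These estimates are uniform in the strategy.*

*Then $C_{\rm act}\ge(1-8\epsilon)/(R^{-1}+2\epsilon/c_*)$.*

*Proof.* Put $h=(1-6\epsilon)rN$ and $l=\lfloor(1-7\epsilon)rN\rfloor$. Choose $F:\{0,1\}^{rN}\to\{0,1\}^l$ uniformly among all functions. Fix $z$, and let $\mu'$ be the restriction of $\mu_z$ to the points of mass at most $2^{-h}$. Write $|\mu'|$ for its total mass, and set

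$$\xi=\tfrac12\sum_{y}\bigl|\mu'(F^{-1}(y))-2^{-l}|\mu'|\bigr|.$$

Since $\sum_s\mu'(s)^2\le2^{-h}$, the Cauchy–Schwarz inequality gives $\mathbb E\xi\le\frac12 2^{-(h-l)/2}$. Changing $F(s)$ changes $\xi$ by at most $\mu'(s)$. McDiarmid's inequality therefore gives

$$\Pr\{\xi>2^{-(h-l)/2}\}\le\exp(-2^{l-1}).$$

Hence, with probability $1-o(1)$, we have $\xi\le2^{-(h-l)/2}$ for all $W$ and $z$. For such an $F$, condition (B3) shows that $F(\mathbf S)$ is asymptotically uniform and independent of Eve's view, for every strategy.

Write $F=(F_1,F_2)$, where $F_2$ has $\lceil\epsilon rN\rceil$ bits. After the protocol, Alice sends $F_2(\mathbf S)$ to the receivers along a directed tree. By (1), (B1), and Slepian–Wolf random binning, they recover $\mathbf S$ with an error probability whose average over $F$ vanishes. Fix an $F$ that is good for both secrecy and decoding. Then $F_1(\mathbf S)$ is decodable, and it is asymptotically independent of Eve's view together with $F_2(\mathbf S)$.

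To send a uniform message $M$, Alice draws $\mathbf S$ uniformly from $F_1^{-1}(M)$, or arbitrarily if this set is empty. Since $F_1(\mathbf S)$ is asymptotically uniform, this changes the joint distribution by $o(1)$. The message has $(1-8\epsilon)rN-O(1)$ bits, and block length $Nn_0+2\epsilon rN/c_*+O(1)$ suffices. ∎

Letting $\epsilon\to0$ and $R\to C_{\rm pas}$, we see that Theorem 1 follows once we construct protocols satisfying (B1)–(B3).

Both constructions use the following notion. Given $W$, a node is *linked* if it can be reached from a randomized node by a directed path, possibly empty, that avoids $W$. An unlinked node is deterministic, and each of its incoming edges lies in $W$ or leaves an unlinked node. Induction over the transmissions gives:

**(L)** In an unaltered run of $\Phi$, everything sent by unlinked nodes is a function of $Y_W$.

## III. Asymptotic setting with feedback

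Assume (A1). A node with no path to Alice has no path to a receiver, so we delete all such nodes. Every remaining node has a path to Alice.

### A. Alice's component

Take the linked nodes and the edges between them that are not in $W$, and ignore directions. Let $A_W$ be the connected component containing Alice. An edge is *internal* if both of its ends are in $A_W$ and it is not in $W$. Any other edge with an end in $A_W$ is a *boundary edge*.

We strengthen Eve by letting her play all nodes outside $A_W$. Thus she sees everything that $A_W$ sends on boundary edges and chooses everything that it receives on them.

The *letter* of a run of $\Phi$ is the list of values sent and received by $A_W$ on boundary edges. Let $T_W$ be the letter of an unaltered run. A boundary edge outside $W$ has an unlinked end, and this end must be its tail. By (L), $T_W$ is a function of $Y_W$. Hence

$$H(S|T_W)\ge(1-\epsilon)r. \tag{3}$$

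### B. Authenticated reports

**Lemma 2.** *There are two protocols, independent of $W$, with the following properties for every $W$ and every attack. The implied constants depend only on the graph.*

*(a) With $O(\log q)$ bits per edge, each node obtains an element of $\mathbb Z_q$. The elements of the nodes in $A_W$ are uniform, mutually independent, and jointly independent of the past and of Eve's view.*

*(b) With $O(m)$ bits per edge, a node $v$ sends an $m$-bit report to Alice, who outputs a report or rejects. If nothing is altered, she outputs the correct report. If $v\in A_W$, she outputs a wrong report with probability at most $2^{1-m}$.*

*Proof.* (a) Along each simple directed path from a randomized node to $v$, including the empty path if $v$ is randomized, send an independent uniform element of $\mathbb Z_q$. The node $v$ adds the elements addressed to it. If $v\in A_W$, one of these paths avoids $W$, and all its edges are internal. The element on that path is hidden from Eve and is used only in the sum at $v$. This proves (a).

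(b) We may assume that $v$ is not Alice. Use (a) to supply the coins needed below. Regard the report as $\rho\in\mathbb F=\mathbb F_{2^m}$. The node $v$ draws $\sigma\in\mathbb F$ uniformly and forms

$$x=(\rho,\sigma,\sigma^3+\rho\sigma).$$

Fix a spanning tree directed toward Alice. First, on each non-tree edge, the tail sends a fresh uniform element of $\mathbb F^3$. Then, from the leaves to the root, each node other than Alice sends on its tree edge the sum of all other values it has sent and received. The node $v$ also adds $x$. Alice adds all values she has sent and received. She rejects unless the sum has the form $(\rho',\sigma',\sigma'^3+\rho'\sigma')$, in which case she outputs $\rho'$. If nothing is altered, her sum is $x$.

Let $v\in A_W$. When we add the equations of the nodes in $A_W$, the internal edges cancel. Thus Alice's sum is $x+\delta$, where $\delta=(\delta_1,\delta_2,\delta_3)$ is the sum of the values sent and received by $A_W$ on boundary edges.

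Fix the past, Eve's coins, and a simple undirected path of internal edges from $v$ to Alice. Add any $x'\in\mathbb F^3$ to all edges of this path. This turns an execution with input $x$ into one with input $x+x'$ and the same boundary values. It is a bijection between equally likely choices of the non-tree values. Hence $\delta$ is independent of $\sigma$.

Alice outputs a wrong report only if $\delta_1\ne0$ and

$$\delta_2\sigma^2+(\delta_2^2+\delta_1)\sigma+\delta_2^3+(\rho+\delta_1)\delta_2+\delta_3=0.$$

This polynomial in $\sigma$ is nonzero, so it has at most two roots. ∎

### C. Proof of Theorem 1 under (A1)

**Step (1): Code construction.** Put $J=\lceil1/\epsilon\rceil$ and $N=JN'$. Choose a small constant $\nu>0$ with $\nu|\mathcal V|\le\epsilon$. The protocol has $J$ stages, each of the following form.

1. Run $\Phi$ on the next $N'$ inputs $S_i$, with fresh coins for each run.
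2. Using Lemma 2(a), each node $v$ chooses a uniform set $\Gamma_v$ of $\lfloor\nu N'\rfloor$ of these runs.
3. Using Lemma 2(b), each node $v$ reports $\Gamma_v$ and all values that it sent and received in those runs.
4. Alice accepts the stage if no report is rejected or malformed and the following test succeeds for every $W\in\mathcal W$. The set $\bigcap_{v\in A_W}\Gamma_v$ must be nonempty, and the reported letters of its runs must have an empirical distribution within distance $\epsilon$ of the law of $T_W$.

After her first rejection, Alice uses the input $0$ in all later runs. We call these later stages *idle* and the other stages *live*.

**Step (2): Conditions (B1) and (B2).** A report has at most $(h_2(\nu)+K\nu)N'+O(1)$ bits, where $h_2$ is the binary entropy and $K$ depends only on $\Phi$. Thus (B2) holds for sufficiently small $\nu$ and large $N$. The report length tends to infinity, so the probability in Lemma 2(b) vanishes.

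Consider any attack on $W$. The set $\bigcap_{v\in A_W}\Gamma_v$ is independent of the letters of the stage. It is uniform given its size, and its size tends to infinity in probability. Therefore, with probability $1-o(1)$, the empirical distribution of the letters on this set differs by $o(1)$ from that on the whole stage, uniformly in the attack.

When nothing is altered, the law of large numbers now shows that all stages are accepted with probability $1-o(1)$. This proves (B1). Under any attack on $W$, the following event has probability $1-o(1)$:

**(G)** In every accepted live stage, the empirical distribution of all $N'$ letters is within $2\epsilon$ of the law of $T_W$.

**Step (3): Eve's posterior distribution.** Let $Q$ be Eve's coins, including those of the nodes she plays. Let $Z$ consist of all boundary values, all coins used by nodes of $A_W$ in items 2 and 3, and the true reports of these nodes. Then $Z$ takes $2^{O(N)}$ values. It determines Alice's decisions, and $(Z,Q)$ determines Eve's view.

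Fix a value of $Q$ and a compatible value $z$. The event $Z=z$ fixes the coins used in items 2 and 3. Beyond that, it imposes one condition on each run: when fed the incoming boundary values recorded in $z$, the nodes of $A_W$ must produce the recorded outgoing values and the reported values.

This condition involves only the input of that run and the coins of $A_W$ in that run. These are independent across runs and independent of $Q$. Hence the law $\mu_z$ of $\mathbf S$ given $(Z,Q)$ is a product distribution that depends only on $z$ and $W$.

In an idle stage, each factor of $\mu_z$ is uniform. Next, consider a run in a live stage that lies in no $\Gamma_v$ with $v\in A_W$. If its letter $t$ lies in the support of $T_W$, its factor is $P_{S|T_W=t}$. Indeed, the letter $t$ imposes exactly the same condition in an unaltered run.

**Step (4): Condition (B3).** Suppose that (G) holds. The function $t\mapsto H(S|T_W=t)$, extended by zero outside the support, takes values in $[0,r]$. By (3), its sum over the letters of an accepted live stage is at least $(1-3\epsilon)rN'$. Discarding the sampled runs loses at most $\epsilon rN'$. An idle stage contributes entropy $rN'$, and at most one live stage is rejected. Therefore

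$$H(\mu_Z)\ge(J-1)(1-4\epsilon)rN'\ge(1-5\epsilon)rN.$$

Given $Z$, the variable $-\log\mu_Z(\mathbf S)$ is a sum of $N$ independent terms whose variances are bounded in terms of $r$ alone. Chebyshev's inequality gives (2). This proves (B3). ∎

## IV. Asymptotic setting with a single randomized node

We now prove Theorem 1 under (A2). In this case, Alice can compute every unaltered transmission in advance.

**Step (1): Code construction.** Run $N$ copies of $\Phi$ in parallel, so that the number of transmissions does not grow with $N$. The correct value of the $i$-th transmission has $O(N)$ bits. Regard these bits as the coefficients of a polynomial $f_i$ over a field $\mathbb F$ of size $2^{\lceil\sqrt N\rceil}$.

Before the runs, for each $i$ and each simple path from Alice to the head of the $i$-th transmission, Alice sends a packet $(\sigma,f_i(\sigma))$ along that path. Each packet uses a fresh uniform $\sigma\in\mathbb F$.

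During the runs, Alice always sends the correct values. Every other node checks each incoming value against all packets addressed to it for that value. After a failed check, or after receiving a special symbol $\perp$, it *stops*: it sends only $\perp$ from then on. The overhead is $O(\sqrt N)$ bits per edge, so (B1) and (B2) hold.

**Step (2): Simulation of Eve's view.** A linked node holds, for each incoming value, a packet whose path avoids $W$. The point $\sigma$ in that packet is independent of the pair formed by the correct and the delivered value. Hence the probability that some linked node accepts a wrong value is $O(N/|\mathbb F|)$.

Consider a simulator that knows the correct content $\mathbf Y$ of $W$ in all $N$ runs and may query values of the polynomials $f_i$. It creates the packets by queries. It runs Eve and all unlinked nodes, and for each linked node it records whether that node has stopped. It lets a linked node send the correct value until it stops. The simulator needs this value explicitly only on $W$, where it knows it.

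By (L), the simulator can tell whether a value delivered to a linked node is correct. If the value is wrong, it stops that node, unless the node is Alice. If the value is correct, it performs the node's checks by querying $f_i$ at the points in the node's packets, which Eve may have altered.

This simulation makes a bounded number of queries. It agrees with the real execution unless a linked node accepts a wrong value.

**Step (3): Condition (B3).** Let $Q$ be the simulator's coins, and let $Z$ consist of $\mathbf Y$, the queries, and the answers $\mathbf a$. Given $(Z,Q)$, the law of $\mathbf S$ is its prior conditioned on $\mathbf Y$ and on the listed polynomial values. This law $\mu_Z$ depends only on $Z$ and $W$, and

$$\mu_Z(\mathbf S)\le\frac{P(\mathbf S|\mathbf Y)}{P(\mathbf a|\mathbf Y,Q)}.$$

By (1) and the law of large numbers, the numerator is at most $2^{-(1-2\epsilon)rN}$ with probability $1-o(1)$. Since $\mathbf a$ has $O(\sqrt N)$ bits, the denominator is at least $2^{-\epsilon rN}$ with probability $1-o(1)$. This proves (B3) and completes the proof of Theorem 1. ∎

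**Remark 1.** Condition (A2) is the convention on private randomness in [1, Section VII]. The single-shot advantage of active attacks found there thus has no counterpart in $C_{\rm act}$, for any topology and any wiretap sets.

## V. Application to network quantum key distribution

As in [1, Section V], we regard the keys produced on the quantum links as ideal. A link of key rate $c_e$ is modeled by an edge of capacity $c_e$, which is secret and authentic unless Eve occupies an endpoint. All nodes are randomized. Public discussion is modeled by edges of infinite capacity between all ordered pairs of nodes, and these edges belong to every wiretap set. Eve occupies a set of relays by controlling all their incident edges.

The public edges give (A1), so Theorem 1 yields the following.

**Corollary 1.** *In this model, fix any topology, any link rates, and any family of sets of relays that Eve may occupy. The secrecy capacity against occupied relays that deviate arbitrarily equals the secrecy capacity against occupied relays that follow the protocol.*

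It does not matter whether the latter relays reveal their coins, since an active Eve can run their programs with her own coins.

## VI. Non-linear codes in acyclic networks with several key sources

### A. Summary

A *key source* is a randomized node with no incoming edges and no message.

**Theorem 2.** *There are a constant $c>0$ and arbitrarily large acyclic networks, with unit capacities and one receiver, in which only Alice and the key sources are randomized and*

$$C_{\rm pas}\ge1,\qquad C_{\rm act}\le|\mathcal E|^{-c}.$$

**Theorem 3.** *For every $\epsilon>0$ there is an acyclic network, with unit capacities and several receivers, in which every node is randomized, $C_{\rm pas}\ge1$, and $C_{\rm act}\le\epsilon$.*

Combining Theorems 1 and 2, we obtain the following.

**Corollary 2.** *In the networks of Theorem 2, add an edge of any positive capacity from the receiver to Alice, and put it in every wiretap set. The active capacity rises from at most $|\mathcal E|^{-c}$ to at least $1$.*

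**Table I. Summary of the results**

| Network | Randomized nodes | $C_{\rm act}$ compared with $C_{\rm pas}$ |
|---|---|---|
| every receiver reaches Alice | arbitrary | equal |
| arbitrary | Alice only | equal |
| acyclic, one receiver | Alice and key sources | can be polynomially smaller |
| acyclic, several receivers | all | can be smaller by any factor |

### B. The basic non-linear operation

Let $\alpha,\beta,\gamma$ be the following independent uniform variables:

- $\alpha$ is an ordering of all 7-element subsets of $\{1,\dots,28\}$;
- $\beta$ is a 21-element subset of $\{1,\dots,28\}$;
- $\gamma$ is a 7-element subset of $\{1,\dots,14\}$.

Let $U$ be the first set in the ordering $\alpha$ that is contained in $\beta$. List the 14 elements of $\beta\setminus U$ in increasing order, and use $\gamma$ to split them into two halves. Let $C$ and $D$ be the unions of $U$ with the first and second half. Put $P=(\alpha,\beta,\gamma)$.

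We call $U,C,D,P$ *roles* and $\alpha,\beta,\gamma$ *inputs*. Table II lists nine *tests*. Let $h_\tau$ be the entropy of the role of test $\tau$, conditioned on its tapped roles and tapped inputs.

**Table II. The nine tests**

| $\tau$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| role | $C$ | $D$ | $C$ | $D$ | $U$ | $P$ | $P$ | $P$ | $P$ |
| tapped roles | – | $C$ | – | – | – | $C,U$ | $D,U$ | $C$ | $D$ |
| tapped inputs | – | – | $\alpha,\beta$ | $\alpha,\beta$ | $\alpha$ | $\alpha$ | $\alpha$ | $\beta$ | $\beta$ |

**Lemma 3.** $\Delta:=\sum_\tau h_\tau-2H(\alpha)-2H(\beta)-4H(\gamma)>0$.

*Proof.* The chain rule gives

$$\begin{aligned}\Delta={}&H(CD)+H(C|\alpha\beta)+H(D|\alpha\beta)-H(U|\alpha)\\&-H(C|U\alpha)-H(D|U\alpha)-H(C|\beta)-H(D|\beta).\end{aligned}$$

Put $N_1=\binom{28}7$, $N_2=\binom{21}7=116280$, and $N_3=\binom{14}7=3432$. The pair $(C,D)$ is equivalent to a uniform ordered partition into four 7-element sets, so $H(CD)=\log(N_1N_2N_3)$. The next two entropies equal $\log N_3$. Each of the last four is at most $\log N_2$.

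The position of $U$ in the ordering has mean $(N_1+1)/(N_2+1)\le N_1/N_2$. A positive integer variable with mean $\mu$ has entropy at most $\log(\mathrm e\mu)$. Hence $H(U|\alpha)\le\log(\mathrm eN_1/N_2)$, and

$$\Delta\ge\log\frac{N_3^3}{\mathrm eN_2^2}>\log\frac{2.98}{\mathrm e}>0.\qquad∎$$

Fix an integer $s>17/\Delta$. Put $k_\alpha=\lfloor sH(\alpha)\rfloor+1$, and define $k_\beta,k_\gamma$ in the same way. Put $m_\tau=\max(0,\lceil sh_\tau\rceil-1)$ and $d=\sum_\tau m_\tau$. Then $d-(2k_\alpha+2k_\beta+4k_\gamma)\ge s\Delta-17>0$, so

$$\theta:=\frac{2k_\alpha+2k_\beta+4k_\gamma}{d}\le1-\frac1d. \tag{4}$$

Put $k=k_\alpha+k_\beta+k_\gamma$, and partition $[k]=\{1,\dots,k\}$ into blocks $I_\alpha,I_\beta,I_\gamma$ of these sizes.

Let $\Lambda$ be the set of the $d$ *labels* $\lambda=(\tau,j)$ with $1\le j\le m_\tau$. A label has the role of its test. Let $\mathcal I(\lambda)$ be the union of the blocks of the tapped inputs of $\tau$. Let $\mathcal T(\lambda)$ consist of all labels whose role is a tapped role of $\tau$, together with the labels $(\tau,j')$ with $j'<j$. Note that $\lambda\notin\mathcal T(\lambda)$.

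We say that a string $K$ is *$\delta$-secret from $V$* if $\|P_{KV}-P_{\rm unif}\times P_V\|\le\delta$.

**Lemma 4.** *There are maps $g_\lambda:(\{0,1\}^n)^k\to\{0,1\}^n$ with the following properties. If $\lambda$ has role $U$, then $g_\lambda$ ignores the arguments in $I_\gamma$. For uniform $K=(K_1,\dots,K_k)$ and $n\to\infty$, each $g_\lambda(K)$ is $o(1)$-secret from*

$$\bigl((K_i)_{i\in\mathcal I(\lambda)},\ (g_{\lambda'}(K))_{\lambda'\in\mathcal T(\lambda)}\bigr).$$

*Proof.* Read the arguments in $I_\alpha$ as an integer, and reduce it modulo the number of values of $\alpha^{sn}$. Do the same for $\beta$ and $\gamma$. By the choice of $k_\alpha,k_\beta,k_\gamma$, the result is within $o(1)$ of $sn$ independent copies of $(\alpha,\beta,\gamma)$. Compute the four roles for each copy.

We use the leftover hash lemma [21] in its memoryless form: from independent copies of a pair $(X,Y)$, a suitable function of the $X$-sequence extracts bits at any rate below $H(X|Y)$ that are $o(1)$-secret from the $Y$-sequence.

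For each test with $m_\tau>0$, we have $m_\tau<sh_\tau$. We can therefore extract $m_\tau n$ bits from its role that are $o(1)$-secret from its tapped roles and inputs. Cut them into $m_\tau$ strings $g_{(\tau,j)}(K)$. The outputs of labels with a tapped role are functions of that role. Finally, given its residue, a block of arguments is independent of the other blocks and of all roles. ∎

### C. Construction of the network

Fix $L\ge1$. A word $x\in[k]^{L-\ell}$ is a *position of level $\ell$*. If $\ell\ge1$, its children are $x1,\dots,xk$. The leaves have level $0$, and the root $\varnothing$ has level $L$. We write $y\succeq x$ when the word $x$ is a prefix of $y$.

For each leaf $y$ there is a key source with one edge, the *source edge* of $y$, to a node $h_y$. The node $h_y$ has an edge to the receiver, Bob. Let $\Omega_y$ be the content of the source edge, and put $\Omega_x=(\Omega_y)_{y\succeq x}$.

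For each $w=w_1\cdots w_L\in\Lambda^L$ there is a *tree $w$*. It has a node $(w,x)$ for each position of positive level. For a leaf $y$, we put $(w,y)=h_y$. An edge $e(w,xi)$ leads from $(w,xi)$ to $(w,x)$. This edge is omitted when $i\in I_\gamma$ and $w_\ell$ has role $U$, where $\ell$ is the level of $x$. We regard an omitted edge as carrying a constant.

An edge $e(w,\varnothing)$ leads from the root of tree $w$ to a node called *encryptor $w$*. This node has one edge from Alice, with content $X_w$, and one edge to Bob, with content $G_w$. All capacities are $1$, and

$$|\mathcal E|\le2k^L+d^L(2k^L+2)\le(6dk)^L. \tag{5}$$

For $u\in\Lambda^\ell$ and a position $x$ of level $\ell$, we define an edge set $W(u,x)$. It is empty at level $0$. The set $W(u\lambda,x)$ consists of:

- all edges of $W(u,xi)$, for $i\in[k]$;
- for $i\in\mathcal I(\lambda)$, the source edges of all leaves $y\succeq xi$ and the edges $e(w,xi)$ with $w\succeq u$;
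- for $\lambda'\in\mathcal T(\lambda)$, the edges $e(w,x)$ with $w\succeq u\lambda'$.

There is one wiretap set $W_w$ for each $w\in\Lambda^L$. It consists of $W(w,\varnothing)$, the edge carrying $G_w$, and the edges carrying $X_{-w}:=(X_{w'})_{w'\ne w}$.

### D. Analysis for passive attacks

Each key source sends $n$ uniform bits, and $h_y$ copies them. A node $(w,x)$ of level $\ell$ applies $g_{w_\ell}$. Thus the edge $e(w,x)$, if present, carries $K(w_1\cdots w_\ell,x)$, where

$$K(\varnothing,y)=\Omega_y,\qquad K(u\lambda,x)=g_\lambda\bigl(K(u,x1),\dots,K(u,xk)\bigr).$$

Let $V^0$ be empty at level $0$, and put

$$V^0(u\lambda,x)=\bigl((V^0(u,xi))_{i\in[k]},\ (\Omega_{xi})_{i\in\mathcal I(\lambda)},\ (K(u\lambda',x))_{\lambda'\in\mathcal T(\lambda)}\bigr).$$

The content of $W(u,x)$ is a function of $V^0(u,x)$.

We show by induction that $K(u,x)$ is $o(1)$-secret from $V^0(u,x)$. This is clear at level $0$. The triples $(K(u,xi),V^0(u,xi),\Omega_{xi})$ are independent for different $i$. By the induction hypothesis, at a cost $o(1)$ we may make the first entry of each triple uniform and independent of the second, keeping the conditional law of the third.

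After this change, the first two components of $V^0(u\lambda,x)$ are independent of the $k$ keys given the keys indexed by $\mathcal I(\lambda)$. Lemma 4 then completes the induction.

Alice chooses the $X_w$ uniformly subject to $\bigoplus_wX_w=M$. Encryptor $w$ sends $G_w=X_w\oplus K(w,\varnothing)$. Bob knows all source keys, so he recovers $M$. Eve's view on $W_w$ is a function of $X_{-w}$, $V^0(w,\varnothing)$, and $M\oplus K(w,\varnothing)$, so the leakage vanishes. Hence $C_{\rm pas}\ge1$.

### E. Analysis for active attacks

Consider an arbitrary code. Since the graph is acyclic, the total content of an edge is a function of its tail's incoming contents and coins, and of $M$ if the tail is Alice. The attacks below use replacement values drawn in advance, so they apply to every order of transmissions.

For use in Theorem 3, we allow the nodes of positive level to be randomized. Let $B_{w,y}$ be the content of $e(w,y)$ for a leaf $y$. We assume the following.

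**(C1)** The tuples $(\Omega_y,(B_{w,y})_w)$ are independent for different $y$, and $H(\Omega_y)\le n$.

**(C2)** Take any position $x$ and any partition of $\Lambda^L$ into two classes. The two corresponding collections of variables $B_{w,y}$, $y\succeq x$, have conditional mutual information at most $\eta$ given $\Omega_x$.

When the nodes $h_y$ are deterministic, these conditions hold with $\eta=0$.

**Lemma 5.** *Under (C1) and (C2), there are a word $w$ and an active attack on $W(w,\varnothing)$ that alters neither tree $w$ nor any source edge and gives Eve a variable $V$ with*

$$I(\Omega_\varnothing;Y_w|V)\le\theta^Ln+2\eta,$$

*where $Y_w$ is the content of $e(w,\varnothing)$.*

*Proof.* **Step (1): The attack.** Let $Y(u,x)$ be the tuple of unaltered contents of the edges $e(w,x)$ with $w\succeq u$. We define a *record* $V(u,x)$, which is empty at level $0$.

Fix $u\in\Lambda^{\ell-1}$ and a position $x$ of level $\ell$. Collect the triples

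$$(\Omega_{xi},V(u,xi),Y(u,xi)) \tag{6}$$

over $i\in I_\alpha$ into one triple $(a,V_\alpha,Y_\alpha)$. Define $(b,V_\beta,Y_\beta)$ and $(g,V_\gamma,Y_\gamma)$ in the same way. In this proof, $C$ denotes the tuple of all $Y(u\lambda,x)$ for which $\lambda$ has role $C$, and likewise for $D$, $U$, and $P$.

Eve privately draws an independent copy $(a',V'_\alpha,Y'_\alpha)$ of $(a,V_\alpha,Y_\alpha)$, using fresh coins for each pair $(u,x)$. Let $U'$ be what $U$ becomes when the nodes producing it receive their entries of $Y'_\alpha$ in place of those of $Y_\alpha$. Put

$$\tilde U=(a',V'_\alpha,U').$$

The record $V(u\lambda,x)$ consists of

$$(V_\alpha,V_\beta,V_\gamma),\qquad(\Omega_{xi})_{i\in\mathcal I(\lambda)},\qquad(Y(u\lambda',x))_{\lambda'\in\mathcal T(\lambda)},$$

except that $U$ is replaced by $\tilde U$ in tests 6 and 7. In these two tests, the edges that Eve must alter belong to $W(u\lambda,x)$.

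For a fixed $w$, Eve can carry out all of these operations in one execution. Indeed, suppose that $w'$ first differs from $w$ in coordinate $\ell$. She alters tree $w'$ only on edges entering its nodes of level $\ell$, and she records only the outputs of those nodes. Thus no alteration disturbs another part of the record, and tree $w$ is unaltered. She obtains $V(w,\varnothing)$.

**Step (2): A potential.** Define

$$\phi(u,x)=I(\Omega_x;Y(u,x)|V(u,x)).$$

With $u,x$ as in Step (1), put $\phi_\alpha=\sum_{i\in I_\alpha}\phi(u,xi)$, and define $\phi_\beta,\phi_\gamma$ in the same way. We will prove

$$\sum_{\lambda\in\Lambda}\phi(u\lambda,x)\le2\phi_\alpha+2\phi_\beta+4\phi_\gamma+2\eta. \tag{7}$$

Write $\Omega=\Omega_x=(a,b,g)$. A subscript $*$ denotes additional conditioning on $(V_\alpha,V_\beta,V_\gamma)$. By the chain rule, the labels of test $\tau$ contribute at most $q_\tau$ to the left side of (7), where

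$$\begin{aligned}
q_1&=I_*(\Omega;C),&q_2&=I_*(\Omega;D|C),&q_3&=I_*(\Omega;C|ab),\\
q_4&=I_*(\Omega;D|ab),&q_5&=I_*(\Omega;U|a),&q_6&=I_*(\Omega;P|C\tilde Ua),\\
q_7&=I_*(\Omega;P|D\tilde Ua),&q_8&=I_*(\Omega;P|Cb),&q_9&=I_*(\Omega;P|Db).
\end{aligned}$$

**Step (3): Independence relations.** By (C1), the triples (6) are independent for different $i$. Nodes of role $U$ have no incoming edges from $I_\gamma$. Hence $(\tilde U,b,V_\beta)$ has the same law as $((a,V_\alpha,U),b,V_\beta)$, and it is independent of $(a,V_\alpha,g,V_\gamma)$. Consequently,

$$I_*(\Omega;\tilde U)=I_*(\Omega;\tilde U|a)=I(b;\tilde U|V_\beta)=q_5,\qquad I_*(ag;\tilde U|b)=0. \tag{8}$$

Apart from $\Omega$ and Eve's coins, the variables $C$, $D$, $\tilde U$, and $(V_\alpha,V_\beta,V_\gamma)$ are produced by four disjoint sets of trees. Condition (C2) and data processing give

$$I_*(C;D\tilde U|\Omega)\le\eta,\qquad I_*(D;\tilde U|\Omega)\le\eta. \tag{9}$$

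**Step (4): Proof of (7).** The variables $P,C,D,\tilde U$ are computed from $Y_\alpha,Y_\beta,Y_\gamma$ and fresh coins. Data processing and the independence of the triples give

$$I_*(\Omega;PC\tilde U|a)\le\phi_\beta+\phi_\gamma,\qquad I_*(\Omega;PC|b)\le\phi_\alpha+\phi_\gamma.$$

Expanding these by the chain rule and using (8), we obtain

$$q_5+q_6+I_*(\Omega;C|\tilde Ua)\le\phi_\beta+\phi_\gamma, \tag{10}$$

$$q_3+q_8+I_*(a;C|b)\le\phi_\alpha+\phi_\gamma. \tag{11}$$

Since $I_*(a;b)=0$, the last identity in (8) gives

$$\begin{aligned}I_*(a;C|\tilde U)&\le I_*(a;C\tilde Ub)=I_*(a;C|b)+I_*(a;\tilde U|bC)\\&\le I_*(a;C|b)+I_*(agC;\tilde U|b)\\&=I_*(a;C|b)+I_*(C;\tilde U|\Omega).\end{aligned} \tag{12}$$

Also, $I_*(\Omega;C|\tilde U)=I_*(a;C|\tilde U)+I_*(\Omega;C|\tilde Ua)$. Adding (10), (11), and (12) therefore yields

$$q_3+q_5+q_6+q_8+I_*(\Omega;C|\tilde U)\le\phi_\alpha+\phi_\beta+2\phi_\gamma+I_*(C;\tilde U|\Omega). \tag{13}$$

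The same argument with $D$ gives

$$q_4+q_5+q_7+q_9+I_*(\Omega;D|\tilde U)\le\phi_\alpha+\phi_\beta+2\phi_\gamma+I_*(D;\tilde U|\Omega). \tag{14}$$

Finally, (8) gives

$$q_1+q_2\le I_*(\Omega;CD\tilde U)\le q_5+I_*(\Omega;C|\tilde U)+I_*(\Omega;D|\tilde U)+I_*(C;D|\Omega\tilde U). \tag{15}$$

Add (13), (14), and (15). By (9), the three terms conditioned on $\Omega$ sum to at most $2\eta$. This proves (7).

**Step (5): Iteration.** For $x$ of level $\ell$, let $\bar\phi(x)$ be the average of $\phi(u,x)$ over $u\in\Lambda^\ell$. At level $0$, we have $\bar\phi\le n$. By (7), (4), and induction,

$$\bar\phi(x)\le\theta(\theta^{\ell-1}n+2\eta)+2\eta/d\le\theta^\ell n+2\eta.$$

At the root, some $w$ satisfies $\phi(w,\varnothing)\le\theta^Ln+2\eta$. ∎

*Proof of Theorem 2.* Consider codes that achieve a positive rate against active attacks. Apply Lemma 5 with $\eta=0$, and write $\Omega=\Omega_\varnothing$.

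When nothing is altered, Bob's input is a function of $(\Omega,X_{-w},G_w)$. Fano's inequality gives $H(M|\Omega X_{-w}G_w)=o(r)$. The attack does not change the joint law of these variables. Secrecy on $W_w$ gives $I(M;X_{-w}G_wV)=o(r)$.

Alice's variables are independent of $(\Omega,Y_w,V)$, and $G_w$ is computed from $X_w$ and $Y_w$. Therefore

$$\begin{aligned}r&\le I(M;\Omega|X_{-w}G_wV)+o(r)\\&\le I(MX_{-w}X_wY_w;\Omega|V)+o(r)\\&=I(Y_w;\Omega|V)+o(r).\end{aligned} \tag{16}$$

Thus $C_{\rm act}\le\theta^L$. By (5), this is at most $|\mathcal E|^{-c}$ with $c=\log(1/\theta)/\log(6dk)$. Subsection VI-D gives $C_{\rm pas}\ge1$. ∎

### F. Randomized intermediate nodes

A randomized node $h_y$ can add common noise to its outputs and violate (C2). We restore that condition by distributing the keys along long paths.

*Proof of Theorem 3.* **Step (1): Construction.** Choose $L$ and $\zeta>0$ with $\theta^L+2d^L\zeta\le\epsilon$. By Ramsey's theorem, choose $t_*$ so that every coloring of the pairs in $\{0,\dots,t_*\}$ with $\lfloor k^L/\zeta\rfloor+1$ colors has a monochromatic set of size $d^L+1$.

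For each leaf $y$, take a path $h_{y,0}\to h_{y,1}\to\cdots\to h_{y,t_*}$. For each $1\le t\le t_*$, take a copy of all trees and encryptors, with $h_{y,t}$ in place of $h_y$. Alice has an edge to every encryptor. Each encryptor has an edge to its own receiver, and that receiver also has an edge from every $h_{y,0}$. All capacities are $1$, and all nodes are randomized.

There is one wiretap set for each pair $(t,w)$. It contains the outgoing edge of encryptor $w$ in copy $t$, and the sets $W(w,\varnothing)$ of all copies. Here the source edge of $y$ is understood to mean all edges of the path of $y$.

For passive attacks, $h_{y,0}$ draws a key, the path copies it, and the trees operate as before. Alice sends $M$ to each encryptor, which adds its key. Subsection VI-D shows that $C_{\rm pas}\ge1$.

**Step (2): Selection of nearly independent copies.** Fix any code. Let $\Pi_t$ be everything sent by the nodes $h_{y,t'}$ with $t'\le t$. Let $B_t$ be everything sent by the nodes $h_{y,t}$ into copy $t$. For $t<t'$, put

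$$f(t,t')=I(\Pi_t;B_{t'}).$$

These two variables are conditionally independent given the $k^L$ edges $h_{y,t}\to h_{y,t+1}$, so $f(t,t')\le k^Ln$.

Color each pair by $\lfloor f(t,t')/(\zeta n)\rfloor$, and take a monochromatic set $t_0<\cdots<t_{d^L}$. Let $\Omega_y$ be the content of $h_{y,t_0}\to h_{y,t_0+1}$, and put $\Omega=(\Omega_y)_y$. For variables sent after $t_0$, conditioning on $\Omega$ is equivalent to conditioning on $\Pi_{t_0}$. Hence

$$I(B_{t_i};B_{t_1}\cdots B_{t_{i-1}}|\Omega)\le f(t_{i-1},t_i)-f(t_0,t_i)\le\zeta n.$$

Summing over $i$ gives

$$\sum_iH(B_{t_i}|\Omega)-H\bigl((B_{t_i})_i\big|\Omega\bigr)\le d^L\zeta n. \tag{17}$$

Enumerate $\Lambda^L$, and select the tree of the $i$-th word from copy $t_i$. The selected trees satisfy (C1). The left side of (17) bounds the conditional mutual information across any partition of these trees. This mutual information is a sum of nonnegative terms over the independent paths, so the same bound holds below every position $x$. Thus (C2) holds with $\eta=d^L\zeta n$.

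**Step (3): Conclusion.** Consider codes that achieve a positive rate against active attacks, and apply Lemma 5 to the selected trees. Let $w$ be the resulting word, $t$ the copy from which its tree was selected, and $G$ the output of its encryptor. The attack is permitted on the wiretap set of $(t,w)$, so $I(M;GV)=o(r)$.

The other inputs of the corresponding receiver belong to $\Pi_{t_0}$. They are therefore independent of $(M,G)$ given $\Omega$, and Fano's inequality gives $H(M|\Omega G)=o(r)$. Alice's variables and the encryptor's coins are independent of $(\Omega,Y_w,V)$. As in (16),

$$r\le I(Y_w;\Omega|V)+o(r)\le(\theta^L+2d^L\zeta)n+o(r).$$

Hence $C_{\rm act}\le\epsilon$. ∎

## VII. Conclusion

We have studied whether the reduction of active attacks to passive attacks extends from linear codes to secrecy capacities. With vanishing error and leakage and a fixed order of transmissions, it extends to every noiseless network in which the receivers can reach the sender. It also extends to every such network in which only the sender is randomized.

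Without these hypotheses, active attacks can cause a polynomial loss for unicast with deterministic relays, and an unbounded loss for multicast with randomized relays. In the unicast examples, one feedback edge controlled by Eve removes the entire loss.

The exponent in Theorem 2 is very small, and we have not determined the largest possible loss. It remains open whether the loss is unbounded for unicast when every node is randomized. Theorem 1 also leaves open the versions with perfect secrecy and zero error, and it does not provide correct decoding under attack.
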